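# A Short Proof of Uniform Consistency for Multi-Layer Spectral Embeddings via Gram Matrices

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Unfolded adjacency spectral embedding (UASE) places the nodes of several graphs in one space, where their changes can be measured and ranked. Such rankings rely on every node being embedded accurately, which is the main theorem of Mandros et al. for weighted graphs. The usual route to this theorem combines matrix concentration, subspace perturbation, and the analysis of several residual terms. We give a self-contained proof that needs none of these. It consists of one matrix identity, the inequality $|1-t^{3/4}|\le|1-t|$, and one tail bound for sums of independent real variables. Under the original assumptions, it gives the rate $\sqrt{\log n/n}$ for a fixed number of graphs on $n$ nodes, and this rate cannot be improved.

## 2 Introduction

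Comparing networks on a common set of nodes is a recurring task in biology and elsewhere. UASE supports such comparisons by embedding all the networks with one singular value decomposition (Jones and Rubin-Delanchy, 2020; Gallagher et al., 2021). The node2vec2rank method of Mandros et al. then orders nodes by how far their embeddings move between networks. Its justification is their Theorem 1, which says that the largest embedding error vanishes after one orthogonal alignment.

The proof outlined for that theorem uses the matrix Bernstein inequality, the Davis–Kahan theorem, and a joint alignment of left and right singular vectors. Its longest step, the control of a residual matrix, is left to the techniques of earlier papers (Rubin-Delanchy et al., 2022; Jones and Rubin-Delanchy, 2020; Gallagher et al., 2023). General row-wise perturbation theory offers other routes, through multi-term decompositions (Cape et al., 2019) or leave-one-out arguments (Abbe et al., 2020). These also require a spectral norm bound for the noise and a subspace perturbation bound.

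Two older ideas are closer to our approach. Sussman et al. (2012), following Rohe et al. (2011), control the Gram matrix of a binary graph one entry at a time. They then apply Davis–Kahan to obtain an error bound in Frobenius norm. In factor analysis, the eigenvector equation of the Gram matrix is used to write estimated factors as a linear transformation of the true factors plus an error (Bai and Ng, 2002; Bai, 2003; Bai and Ng, 2020, Equations 6–7). That transformation is generally not orthogonal, so it need not preserve distances.

Here we join these two ideas with one observation. For the scaling used in UASE, the transformation is described by a $3/4$ power of the population Gram matrix, and a scalar inequality shows that it is nearly orthogonal. The resulting proof uses only basic linear algebra and Markov's inequality.

## 3 Results

### 3.1 Uniform Consistency of the Embedding

Let $\mathbf A^{(1)},\dots,\mathbf A^{(K)}$ be symmetric $n\times n$ weighted adjacency matrices. Write
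$$\mathbf A=(\mathbf A^{(1)}\mid\cdots\mid\mathbf A^{(K)})\in\mathbb R^{n\times Kn},$$
and let $\mathbf P$ be the corresponding matrix of mean edge weights. With $\mathbf U_{\mathbf A}\mathbf\Sigma_{\mathbf A}\mathbf V_{\mathbf A}^\top$ and $\mathbf U_{\mathbf P}\mathbf\Sigma_{\mathbf P}\mathbf V_{\mathbf P}^\top$ denoting their $d$-truncated singular value decompositions, the embedding and its target are
$$\hat{\mathbf Y}=\mathbf V_{\mathbf A}\mathbf\Sigma_{\mathbf A}^{1/2},\qquad \mathbf Y=\mathbf V_{\mathbf P}\mathbf\Sigma_{\mathbf P}^{1/2}.$$
The rows for node $i$ in graph $k$ are $\hat{\mathbf Y}^{(k)}_i$ and $\mathbf Y^{(k)}_i$.

We work under the three assumptions of Mandros et al., stated in Methods. They require that $\mathbf P$ has rank at most $d$, that the weights have sub-exponential tails with scale $\alpha$, and that $\sigma_d(\mathbf P)\ge cn$ outside an event of probability $p_n\to0$. The number of graphs may be fixed, as in the original theorem, or may grow with $K=o(\sqrt{n/\log n})$.

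**Theorem 1** (Uniform consistency of UASE)**.** *Suppose Assumptions 1, 2 and 3 hold, and let $\gamma>0$. There is a constant $C=C(\alpha,c,\gamma)$ such that, for all large $n$, with probability at least $1-n^{-\gamma}-p_n$, some $\mathbf W\in\mathbb O(d)$ satisfies*
$$\max_{k\in[K]}\max_{i\in[n]}\big\|\hat{\mathbf Y}^{(k)}_i-\mathbf Y^{(k)}_i\mathbf W\big\|\le\varepsilon_n:=CK\sqrt{\frac{\log n}{n}}\longrightarrow0. \tag{1}$$

The proof involves the noise only through
$$\mathbf\Delta=\mathbf A^\top\mathbf A-\mathbf P^\top\mathbf P .$$
Lemma 1 bounds the embedding error in terms of the row lengths of $\mathbf\Delta$, and Lemma 2 bounds those lengths.

The original theorem states no rate, although its proof outline reports $n^{-3/4}\log^{3/2}n$ for fixed $K$. That rate is incorrect: the order in (1) is already attained by an Erdős–Rényi graph (Section 5.3).

### 3.2 Uniform Consistency of Node Disparities

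The guarantee for the distances ranked by node2vec2rank follows directly. For a distance $\rho$, write
$$e_i^{k\ell}=\big|\rho(\hat{\mathbf Y}^{(k)}_i,\hat{\mathbf Y}^{(\ell)}_i)-\rho(\mathbf Y^{(k)}_i,\mathbf Y^{(\ell)}_i)\big|.$$

**Theorem 2** (Uniform consistency of disparities)**.** *On the event in Theorem 1, the following hold for all $i,k,\ell$. For Euclidean distance, $e_i^{k\ell}\le2\varepsilon_n$. For cosine distance, $e_i^{k\ell}\le4\varepsilon_n/r$ whenever $\|\mathbf Y^{(k)}_i\|,\|\mathbf Y^{(\ell)}_i\|\ge r>\varepsilon_n$.*

Cosine disparities therefore converge uniformly when the shortest target row is much longer than $\varepsilon_n$. Theorem 2 of Mandros et al. asks only that the rows be non-zero. Section 5.3 shows that this is not enough for uniform convergence.

## 4 Discussion

The main difficulty in row-wise analysis is usually the dependence between the noise $\mathbf A-\mathbf P$ and the empirical singular vectors. A column of the noise has length of order $n^{1/2}$, and the singular vector equation divides it by $\sigma_d(\mathbf A)^{1/2}$, which has the same order. Cauchy–Schwarz then gives only a bounded error, so a further decomposition is needed.

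The Gram matrix avoids this difficulty because its entries are already sums of independent terms. For fixed $K$, a row of $\mathbf\Delta$ has length $O(n\sqrt{\log n})$ and is divided by $\sigma_d(\mathbf A)^{3/2}$, which has order $n^{3/2}$. Cauchy–Schwarz now gives the optimal rate, however the singular vectors depend on the noise.

The remaining task is the alignment, which is handled by inequality (4) below. It is related to the device of passing approximate commutation from eigenvalues to their square roots (Lyzinski et al., 2017). Here it shows directly that the transformation is nearly orthogonal, with no prior estimate of subspace angles and no separation among the non-zero singular values. We have not seen this step used in this way. The identity (3) is the one from factor analysis, rescaled. Lemma 2 adapts the calculation of Sussman et al. (2012) by the usual truncation and exponential moment argument.

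The shorter proof also gives a sharp bound. It matches the rate of Jones and Rubin-Delanchy (2020) for dense binary graphs. For one graph with sub-exponential weights, the rate given by Gallagher et al. (2023) is $n^{-1/2}\log^{9/2}n$. Our argument does rely on the dense signal in Assumption 3. It does not replace the central limit theorems in those papers, or the finer analysis needed for very sparse graphs (Abbe et al., 2020; Liu et al., 2026).

## 5 Methods

### 5.1 Model and Assumptions

Node $i$ has a latent position $\mathbf Z^{(k)}_i\in\mathcal Z$ in graph $k$. Given all latent positions, the weights $\mathbf A^{(k)}_{ij}$, for $i<j$ and $k\in[K]$, are independent with laws $H(\mathbf Z^{(k)}_i,\mathbf Z^{(k)}_j)$, where $H$ is symmetric in its arguments. For all $i,j$, the mean of this law is $\mathbf P^{(k)}_{ij}$. Diagonal weights may be drawn from their laws or set to zero.

**Assumption 1** (Low-rank expectation)**.** *There are maps $\phi:\mathcal Z^K\to\mathbb R^d$ and $\phi_k:\mathcal Z\to\mathbb R^d$ with $\mathbf P^{(k)}_{ij}=\phi(\mathbf Z^{(1)}_i,\dots,\mathbf Z^{(K)}_i)\,\phi_k(\mathbf Z^{(k)}_j)^\top$. In particular, $\operatorname{rank}\mathbf P\le d$.*

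**Assumption 2** (Sub-exponential tails)**.** *For a constant $\alpha>0$, a weight $X$ with any of these laws satisfies $\mathbb P(|X|>x)\le2e^{-x/\alpha}$ for all $x\geq 0$.*

**Assumption 3** (Singular values of $\mathbf P$)**.** *For a constant $c>0$, the probability $p_n=\mathbb P(\sigma_d(\mathbf P)<cn)$ tends to zero.*

Our target $\mathbf Y$ is the canonical choice made by Mandros et al., and any orthogonal transformation of it can be absorbed into $\mathbf W$. Some such normalization is necessary, since $(\phi/2,2\phi_k)$ gives the same $\mathbf P$ (see also Ezoe and Hisano, 2026).

Integrating the tail bound gives $\mathbb E|X|^q\le2\,q!\,\alpha^q$. Hence, given the latent positions, all entries satisfy
$$|\mathbf P^{(k)}_{ij}|\le2\alpha,\qquad \mathbb E\big(\mathbf A^{(k)}_{ij}\big)^4\le48\alpha^4. \tag{2}$$
For diagonal entries we use only (2) and the tail bound.

### 5.2 Proofs

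We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. A subscript $a\in[Kn]$ selects a row. Constants in $O(\cdot)$ depend only on $\alpha,c,\gamma$.

**Lemma 1** (Deterministic row bound)**.** *If $\mathbf P$ has rank $d$ and $s=\sigma_d(\mathbf A)>0$, then there is $\mathbf W\in\mathbb O(d)$ such that, for every $a$,*
$$\|\hat{\mathbf Y}_a-\mathbf Y_a\mathbf W\|\le\frac{\|\mathbf\Delta_a\|}{s^{3/2}}+\|\mathbf Y_a\|\,\frac{\|\mathbf\Delta\|_{\mathrm F}}{s^2}.$$

*Proof.* Multiply $\mathbf V_{\mathbf A}\mathbf\Sigma_{\mathbf A}^2=(\mathbf P^\top\mathbf P+\mathbf\Delta)\mathbf V_{\mathbf A}$ on the right by $\mathbf\Sigma_{\mathbf A}^{-3/2}$. Since $\mathbf P^\top\mathbf P=\mathbf V_{\mathbf P}\mathbf\Sigma_{\mathbf P}^2\mathbf V_{\mathbf P}^\top$, this gives
$$\hat{\mathbf Y}=\mathbf Y\mathbf M+\mathbf\Delta\mathbf V_{\mathbf A}\mathbf\Sigma_{\mathbf A}^{-3/2},\qquad \mathbf M=\mathbf\Sigma_{\mathbf P}^{3/2}\mathbf V_{\mathbf P}^\top\mathbf V_{\mathbf A}\mathbf\Sigma_{\mathbf A}^{-3/2}. \tag{3}$$
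Row $a$ of the second summand has length at most $\|\mathbf\Delta_a\|/s^{3/2}$. It remains to find an orthogonal $\mathbf W$ with $\|\mathbf M-\mathbf W\|\le\eta:=\|\mathbf\Delta\|_{\mathrm F}/s^2$.

Let $\mathbf v$ be a column of $\mathbf V_{\mathbf A}$, with singular value $\sigma\ge s$, and put $\mathbf T=\mathbf P^\top\mathbf P/\sigma^2$. The corresponding column of $\mathbf V_{\mathbf P}\mathbf M$ is $\mathbf T^{3/4}\mathbf v$. For $t\ge0$ we have $|1-t^{3/4}|\le|1-t|$, because $t^{3/4}$ lies between $t$ and $1$. Expanding $\mathbf v$ in an orthonormal eigenbasis of $\mathbf T$ therefore gives
$$\|\mathbf v-\mathbf T^{3/4}\mathbf v\|\le\|\mathbf v-\mathbf T\mathbf v\|=\|\mathbf\Delta\mathbf v\|/\sigma^2. \tag{4}$$
Squaring and summing over the columns yields $\|\mathbf V_{\mathbf A}-\mathbf V_{\mathbf P}\mathbf M\|_{\mathrm F}\le\|\mathbf\Delta\mathbf V_{\mathbf A}\|_{\mathrm F}/s^2\le\eta$.

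Both $\mathbf V_{\mathbf A}$ and $\mathbf V_{\mathbf P}$ preserve lengths, so $\big|1-\|\mathbf M\mathbf x\|\big|\le\eta$ for every unit vector $\mathbf x\in\mathbb R^d$. Thus every singular value of $\mathbf M$ is within $\eta$ of $1$. Replacing them all by $1$ in a singular value decomposition of $\mathbf M$ gives the required $\mathbf W$, the usual polar factor. □

**Lemma 2** (Rows of the Gram error)**.** *Fix the latent positions and $\gamma>0$. Suppose Assumption 2 holds and $K\le n$. For $n\ge n_0(\alpha,\gamma)$, with probability at least $1-n^{-\gamma}$,*
$$\max_a\|\mathbf\Delta_a\|=O\big(n\sqrt{K\log n}\big).$$

*Proof.* The entry of $\mathbf\Delta$ pairing node $i$ in graph $k$ with node $j$ in graph $\ell$ is $\sum_{m=1}^n\xi_m$, where
$$\xi_m=\mathbf A^{(k)}_{mi}\mathbf A^{(\ell)}_{mj}-\mathbf P^{(k)}_{mi}\mathbf P^{(\ell)}_{mj}.$$
By (2) and Cauchy–Schwarz, $\mathbb E\xi_m^2\le b^2$ with $b=11\alpha^2$. The terms with $m\notin\{i,j\}$ involve disjoint sets of node pairs, so they are independent. Put $\zeta_m=\xi_m-\mathbb E\xi_m$ and $S=\sum_{m\notin\{i,j\}}\zeta_m$.

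Let $\mathcal B$ be the event that every entry of $\mathbf A$ has absolute value at most $n^{1/5}$, so that $\mathbb P(\mathcal B^c)\le2n^3e^{-n^{1/5}/\alpha}$. Set $\lambda=\sqrt{\log n/n}$. On $\mathcal B$, all $\xi_m$ and $\zeta_m$ are $O(n^{2/5})$, and hence $|\lambda\zeta_m|\le1$ for large $n$. The polynomial $1+x+x^2$ is positive everywhere and is at least $e^x$ on $[-1,1]$. Consequently,
$$\mathbb E\big[e^{\pm\lambda S}\mathbf 1_{\mathcal B}\big]\le\mathbb E\prod_{m\notin\{i,j\}}\big(1\pm\lambda\zeta_m+\lambda^2\zeta_m^2\big)\le(1+\lambda^2b^2)^n\le n^{b^2}.$$
Markov's inequality gives $\mathbb P\big(\mathcal B\cap\{|S|>t\sqrt{n\log n}\}\big)\le2n^{b^2-t}$. Take $t=b^2+\gamma+5$ and a union bound over the at most $n^4$ entries. With probability at least $1-n^{-\gamma}$, the event $\mathcal B$ holds and every entry satisfies
$$\sum_{m=1}^n\xi_m=\sum_{m\notin\{i,j\}}\mathbb E\xi_m+O\big(\sqrt{n\log n}\big).$$

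If $i\ne j$, the two weights in each term on the right are independent, so $\mathbb E\xi_m=0$. If $i=j$, the sum on the right has absolute value at most $bn$. Each row of $\mathbf\Delta$ has only $K$ entries with $i=j$, so its squared length is at most
$$Kn\cdot O(n\log n)+K\cdot O(n^2)=O(Kn^2\log n).\qquad\square$$

**Proof of Theorem 1.** Condition on latent positions for which $\sigma_d(\mathbf P)\ge cn$, and work on the event of Lemma 2. Summing over the $Kn$ rows gives
$$\|\mathbf\Delta\|_{\mathrm F}=O\big(Kn^{3/2}\sqrt{\log n}\big)=o(n^2).$$
Every unit vector $\mathbf x$ in the $d$-dimensional column space of $\mathbf V_{\mathbf P}$ satisfies
$$\|\mathbf A\mathbf x\|^2=\|\mathbf P\mathbf x\|^2+\mathbf x^\top\mathbf\Delta\mathbf x\ge c^2n^2-o(n^2).$$
Hence $\sigma_d(\mathbf A)\ge cn/2$ for large $n$. Also $\mathbf Y=\mathbf P^\top\mathbf U_{\mathbf P}\mathbf\Sigma_{\mathbf P}^{-1/2}$, so (2) gives $\|\mathbf Y_a\|\le2\alpha\sqrt n/\sqrt{cn}=O(1)$. Lemma 1 now yields
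$$\max_a\|\hat{\mathbf Y}_a-\mathbf Y_a\mathbf W\|=O\!\left(\frac{n\sqrt{K\log n}}{n^{3/2}}+\frac{Kn^{3/2}\sqrt{\log n}}{n^2}\right)=O\!\left(K\sqrt{\frac{\log n}{n}}\right).$$
All bounds are uniform over these latent positions. Removing the conditioning adds at most $p_n$ to the failure probability. □

**Proof of Theorem 2.** Both distances are unchanged when their two arguments are multiplied by $\mathbf W$. The Euclidean bound then follows from (1) and the triangle inequality. For cosine distance, non-zero vectors satisfy
$$\left\|\frac{\mathbf x}{\|\mathbf x\|}-\frac{\mathbf y}{\|\mathbf y\|}\right\|\le\frac{\|\mathbf x-\mathbf y\|+\big|\|\mathbf y\|-\|\mathbf x\|\big|}{\|\mathbf y\|}\le\frac{2\|\mathbf x-\mathbf y\|}{\|\mathbf y\|}.$$
The two estimated rows are non-zero because $r>\varepsilon_n$. After normalization, each is within $2\varepsilon_n/r$ of its normalized, aligned target. Their inner product therefore changes by at most $4\varepsilon_n/r$. □

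### 5.3 Sharpness Examples

These examples support the remarks in Section 3 and are not used in the proofs above.

**The rate cannot be improved.** Let $K=d=1$ and let $\mathbf A$ be the adjacency matrix of $G(n,1/2)$. Then $\mathbf P=\frac12\mathbf 1\mathbf 1^\top$ and $\mathbf Y=\mathbf 1/\sqrt2$. By Lemma 2, with high probability $\mathbf A^2$ is within $o(n^2)$ in norm of the rank-one matrix $\mathbf P^2$, whose non-zero eigenvalue is $n^2/4$. The top eigenvalue of $\mathbf A^2$ is then simple, so $\mathbf A\hat{\mathbf Y}=\theta\hat{\mathbf Y}$ for some $|\theta|\le n$.

For either $W=\pm1$, write $\sqrt2\,W\hat{\mathbf Y}=\mathbf 1+\mathbf h$. The equation $\mathbf A\mathbf 1-\theta\mathbf 1=\theta\mathbf h-\mathbf A\mathbf h$ places every degree within $2n\|\mathbf h\|_\infty$ of $\theta$. With probability tending to one, the largest and smallest degrees of $G(n,1/2)$ are $n/2\pm(1+o(1))\sqrt{(n\log n)/2}$ (Bollobás, 2001, Chapter 3). It follows that
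$$\max_i|\hat{\mathbf Y}_i-\mathbf Y_iW|=\frac{\|\mathbf h\|_\infty}{\sqrt2}\ge\Big(\frac14-o(1)\Big)\sqrt{\frac{\log n}{n}}.$$

**Non-zero rows do not suffice for cosine distance.** Let $\mathcal Z=(0,1]\times\{0,1\}$. For positions $(z,g)$ and $(z',g')$, put $\mu=zz'$. If $g=g'$, the weight equals $\mu$. Otherwise it equals $1$ with probability $2\mu/(1+\mu)$, and $-\mu$ with the remaining probability. All weights, including the diagonal, are then bounded and have mean $\mu$.

Take $K=2$, $d=1$ and $\delta=e^{-n}$. Give node 1 the positions $(\delta,0)$ and $(\delta,1)$ in the two graphs, and give every other node the position $(1,0)$ in both. With $\mathbf x_\pm=(\pm\delta,1,\dots,1)^\top$, we have $\mathbf P=(\mathbf x_+\mathbf x_+^\top\mid\mathbf x_+\mathbf x_+^\top)$. All three assumptions hold, every target row is non-zero, and every target disparity is zero.

With probability at least $1-2n\delta$, however, $\mathbf A=(\mathbf x_+\mathbf x_+^\top\mid\mathbf x_-\mathbf x_-^\top)$. In that case $\mathbf A\mathbf A^\top$ is a positive multiple of $\mathbf u\mathbf u^\top+\delta^2\mathbf e_1\mathbf e_1^\top$, where $\mathbf u=(0,1,\dots,1)^\top$. Thus $\hat{\mathbf Y}$ is a non-zero multiple of $\mathbf A^\top\mathbf u=(n-1)(\mathbf x_+;\mathbf x_-)$. The two embeddings of node 1 have opposite signs, so their cosine distance is $2$.

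## References

E. Abbe, J. Fan, K. Wang, and Y. Zhong. 2020. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48, 1452–1474.

J. Bai. 2003. Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

J. Bai and S. Ng. 2002. Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

J. Bai and S. Ng. 2020. Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

B. Bollobás. 2001. *Random Graphs* (2nd ed.). Cambridge University Press.

J. Cape, M. Tang, and C. E. Priebe. 2019. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *Ann. Statist.* 47, 2405–2439.

H. Ezoe and R. Hisano. 2026. Multiscale Euclidean network trajectories: second-moment geometry, attribution, and change points. arXiv:2605.04589.

I. Gallagher, A. Jones, A. Bertiger, C. E. Priebe, and P. Rubin-Delanchy. 2023. Spectral embedding of weighted graphs. *J. Amer. Statist. Assoc.* arXiv:1910.05534.

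I. Gallagher, A. Jones, and P. Rubin-Delanchy. 2021. Spectral embedding for dynamic networks with stability guarantees. *Advances in Neural Information Processing Systems* 34, 10158–10170.

A. Jones and P. Rubin-Delanchy. 2020. The multilayer random dot product graph. arXiv:2007.10455.

F. Liu, K. Wang, and W. Wang. 2026. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

V. Lyzinski, M. Tang, A. Athreya, Y. Park, and C. E. Priebe. 2017. Community detection and classification in hierarchical stochastic blockmodels. *IEEE Trans. Network Sci. Eng.* 4, 13–26.

P. Mandros, I. Gallagher, V. Fanfani, C. Chen, J. Fischer, A. Ismail, L. Hsu, E. Saha, D. K. DeConti, and J. Quackenbush. Large scale and stable graph differential analysis via multi-layer node embeddings and ranking. Manuscript.

K. Rohe, S. Chatterjee, and B. Yu. 2011. Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.* 39, 1878–1915.

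P. Rubin-Delanchy, J. Cape, M. Tang, and C. E. Priebe. 2022. A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. Ser. B* 84, 1446–1473.

D. L. Sussman, M. Tang, D. E. Fishkind, and C. E. Priebe. 2012. A consistent adjacency spectral embedding for stochastic blockmodel graphs. *J. Amer. Statist. Assoc.* 107, 1119–1128.
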